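# How Many Observations Does Safe Yielding Need? Optimal Costs and Sharp Rates under Inertial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with bounded acceleration that yields a resource to an untrusted agent has to observe that agent. In this article we ask how many observations it needs in the scheduling model of Yang and Shen. Observations are exact, the other agent has priority and can initially still stop before releasing the resource, and the yielding agent starts far and early enough. Safety is required against every motion of the other agent, while the cost is measured on a nominal motion. We find the optimal cost for every observation pattern and latency. With $N$ undelayed observations, the loss relative to continuous observation is $O(1/N)$ for every nominal motion, and this order is sharp. For constant nominal velocity the loss decays exponentially or vanishes for large $N$, and we determine its exact order. We also find the threshold on the stopping time of the other agent above which distrust costs nothing under continuous observation. Strictly above it, periodic sampling has a quadratic loss, and one $N$-observation policy comes exponentially close to the clairvoyant cost on all motions with sufficiently small acceleration.

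## I. Introduction

Intelligent vehicles and mobile robots often share a piece of space, such as an intersection, with agents they do not control. An agent that yields would like to enter at full speed just as the other one leaves. Because of inertia, it must then give up the ability to stop before the resource is released. This can be safe only because the other agent has inertia too, and only if that agent has been observed recently enough.

Yang and Shen [1] modelled this situation with a cost that charges for both late and slow entry. They described stale observations by uncertainty sets and proved the safety of a one-step minimax policy. In their simulations, shortening an already short observation period brings almost no gain [1, Sec. VI-C]. They do not bound the cost attainable with a given amount of observation.

Other related works fall into three categories. The first concerns safety with imperfect or missing observations [2], [3], including communication requirements for conflict-free merging [4]. The second optimizes the approach to a traffic light that switches at a random time [5], [6], where no moving agent has to be sampled. The third treats differential games with few observations, starting with Melikyan and Chernous'ko [7], [8]. For agents without inertia, $O(\log(1/\varepsilon))$ samples suffice for capture within distance $\varepsilon$ [9], and pursuit with a sensing budget is analyzed in [10]. The idea of geometrically shrinking sampling intervals comes from this category.

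However, these works do not determine how the best safe scheduling cost depends on the observations, and to our knowledge the question has not been posed. We answer it for a yielding agent with exact observations, under the initial conditions in Assumption 1. Our contributions are the following.

- We reduce the optimization over all safe deterministic policies to a problem in two variables, for any nominal trajectory, observation pattern and latency. A scalar recursion gives the best times for undelayed observations.
- We prove that $N$ undelayed observations lose $O(1/N)$, and that this is sharp. For constant nominal velocity, we obtain the cost under continuous observation in closed form and the exact order of the loss. Away from a threshold, we also show that periodic sampling has a quadratic or a linear loss, according to the side of the threshold.
- Strictly above that threshold, we remove the need for a nominal trajectory when the acceleration of the other agent is sufficiently small.

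Section II formulates the problem, and Section III studies the braking ability of the yielding agent. Section IV presents the main results. Sections V and VI give a discussion and a numerical example, and Section VII concludes the article.

*Notations:* We write $x_+\triangleq\max\{x,0\}$. The constant $K$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the fixed parameters, but not on the number of observations or the sampling period.

## II. Modelling and Problem Formulation

### A. System Model

We use the model of [1]. Agents $s_0$ and $s_1$ have positions $p_i$ and Lipschitz velocities $v_i$, subject to
$$0\le v_i\le V,\qquad -a_{i,\mathrm m}\le \dot v_i\le a_{i,\mathrm M},$$
where all limits are positive. Agent $s_i$ occupies the resource while $p_i\in(0,L_i)$. To *brake* means to decelerate maximally until rest and then remain at rest. Let
$$t_{0,\mathrm{in}}\triangleq\inf\{t\mid p_0(t)>0\},\qquad t_{1,\mathrm{out}}\triangleq\sup\{t\mid p_1(t)<L_1\}.$$
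We impose no deadline, so these times may be infinite.

Write $a=a_{0,\mathrm M}$, $b=a_{0,\mathrm m}$, $b_1=a_{1,\mathrm m}$, and
$$c\triangleq a+b,\qquad \beta\triangleq\sqrt{b/c},\qquad \kappa\triangleq c(1+\beta).$$
Note that $a=\kappa(1-\beta)$. If $s_0$ enters at time $\theta$ with velocity $z$, its scheduling cost [1, Def. 1] is
$$J(\theta,z)\triangleq V\theta+\frac{(V-z)^2}{2a}.$$

### B. Formulation of the Observation Problem

We control $s_0$, which knows the limits and initial states of both agents. A sample taken at time $o$ delivers the exact state $\langle p_1(o),v_1(o)\rangle$ at time $o+\ell$, where $\ell\ge0$ is the latency. A *policy* chooses the control and the sampling times deterministically from the samples delivered so far. Agent $s_1$ has priority, a variant introduced in [1, Sec. V-B].

**Definition 1 (Safe Policy).** A policy is safe if $t_{0,\mathrm{in}}\ge t_{1,\mathrm{out}}$ for every trajectory of $s_1$.

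Fix a *nominal trajectory* $\xi$ of $s_1$ with finite exit time $T$. It may be announced or predicted, and it is not trusted. Measuring performance when a prediction is right, subject to a guarantee when it is wrong, follows the viewpoint of [11]. Even a clairvoyant agent pays at least $VT$ on $\xi$.

Let $X(t)$ be the exit time of $s_1$ if it follows $\xi$ until $t$ and then brakes. This is the latest exit time compatible with its state at $t$. The function $X$ is non-increasing and equals $T$ on $[T,\infty)$.

**Definition 2 (Observation Pattern).** The pattern of a policy is the set $\mathcal O$ consisting of $0$ and the times at which it samples when $s_1$ follows $\xi$. We require $\mathcal O$ to be closed, and put
$$o(t)\triangleq\max\big(\{0\}\cup(\mathcal O\cap[0,t-\ell])\big),\qquad Y(t)\triangleq X(o(t)).$$

Let $C(\mathcal O,\ell)$ be the infimum of the cost on $\xi$ over safe policies with pattern $\mathcal O$. Let $C_N$ be the infimum of $C(\mathcal O,0)$ over patterns with at most $N\ge1$ positive times, and let $C_\infty\triangleq C([0,\infty),0)$.

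**Problem:** Determine $C(\mathcal O,\ell)$, the price of distrust $C_\infty-VT$, and the loss $C_N-C_\infty$.

Define
$$J_0\triangleq-p_0(0)+\frac{(V-v_0(0))^2}{2a},\qquad T_{\mathrm s}\triangleq\frac{J_0}{V}+\frac{V}{2b}.$$
The following assumption is in force throughout.

**Assumption 1.**

(a) $X(0)=\infty$.

(b) Under maximal acceleration, $s_0$ reaches velocity $V$ at a position less than $-V^2/(2a)-V^2/(2b)$.

(c) $T+V/\kappa\ge T_{\mathrm s}$.

Part (a) says that $s_1$ can initially stop before releasing the resource. Part (b) gives $s_0$ room to adjust its velocity. Under (b), $T_{\mathrm s}$ is the earliest time at which $s_0$ can be at rest at the origin, so (c) says that $s_0$ is early enough.

### C. Sketch of the Article

Safety requires that braking can always postpone the entry until $Y(t)$. Among all trajectories with a given entry time and velocity, those that end with maximal acceleration can postpone it the longest. This leaves two variables to optimize. The number of observations then becomes the number of steps that a monotone scalar map needs to cross zero.

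## III. Theoretical Preparations

### A. Braking Margin

For a trajectory $\sigma$ of $s_0$, let $I^\sigma(t)$ be the entry time obtained by following $\sigma$ until $t$ and then braking. It is non-increasing in $t$. For $z\ge0$ and $x\in[0,\infty]$, define
$$g_z(x)\triangleq\sup_{0\le y\le x}\Big(\sqrt{(2zy+ay^2)/c}-y\Big),\tag{1}$$
where $y$ is finite.

**Proposition 1.**

(i) For $z>0$, the function $g_z$ is concave, strictly increasing on $[0,z/(\beta\kappa)]$, and equal to $z/\kappa$ from there on. Also, $g_0=0$.

(ii) If $z\le z'$, then $g_z\le g_{z'}\le g_z+(z'-z)/\kappa$.

(iii) For finite $x$, we have $\sqrt{2zx/c}-x\le g_z(x)\le\sqrt{2zx/c}$.

*Proof:* For $z>0$, the expression in (1) is strictly concave in $y$. Its derivative vanishes at $y=z/(\beta\kappa)$, where its value is $z/\kappa$. The inequality $a<c$ gives $g_0=0$ and (iii). The first inequality in (ii) is clear. The second follows from (i) if $z=0$. Otherwise it follows from $g_{z'}(x)=z'g_1(x/z')\le z'g_1(x/z)$ and $g_1\le1/\kappa$. ∎

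**Definition 3 (Launch).** For $0<z\le V$, a $\langle\theta,z\rangle$-launch is a trajectory of $s_0$ that enters at time $\theta$ with velocity $z$ and has acceleration $a$ on $[\theta-z/\kappa,\theta]$.

**Proposition 2.** Let $\sigma$ enter at time $\theta$ with velocity $z$. Let $t\le\theta$ and $x\in(0,\infty]$. If $I^\sigma(t)\ge\theta+x$, then $\theta-t\ge g_z(x)$. The converse holds when $\sigma$ is a launch.

*Proof:* See Appendix B. ∎

### B. Existence of Launches

**Proposition 3.** Let $0<z\le V$. A $\langle\theta,z\rangle$-launch from the initial state exists whenever
$$\theta+z/(\beta\kappa)\ge T_{\mathrm s}.\tag{2}$$
In particular, it exists whenever $\theta\ge T$ and $z\ge\beta V$.

*Proof:* See Appendix C. ∎

## IV. Optimal Policies and Observation Complexity

### A. Policy Statement and Optimality

Call $\langle\theta,z\rangle$ *admissible* for $(\mathcal O,\ell)$ if $\theta\ge T$, $\beta V\le z\le V$, and
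$$t+g_z\big(Y(t)-\theta\big)\le\theta\quad\text{for every }t\ge0\text{ with }Y(t)>\theta.\tag{3}$$
The associated *launch policy* samples on $\mathcal O$ and follows a $\langle\theta,z\rangle$-launch. It brakes as soon as a delivered sample disagrees with $\xi$, after which any safe continuation may take over. Keeping a braking manoeuvre in reserve is standard in fail-safe planning [12]. The next theorem shows that nothing better is possible here.

**Theorem 1.** For every nominal trajectory, pattern and latency,
$$C(\mathcal O,\ell)=\min\{J(\theta,z)\mid\langle\theta,z\rangle\text{ is admissible}\},$$
where $\min\varnothing=\infty$. A finite minimum is attained by a launch policy. The inequality "$\ge$" holds without Assumption 1.

*Proof:* See Appendix D. ∎

### B. Choosing the Observation Times

Let $\phi(h)\triangleq X(T-h)-T$, with $X=\infty$ at negative times. This is the largest delay that $s_1$ can still cause after being observed $h$ time units before its nominal exit. It is non-decreasing and vanishes for $h\le0$.

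For $\gamma\ge0$ and $z\in[\beta V,V]$, consider the recursion
$$x_0=\infty,\qquad x_{k+1}=\Phi(x_k)\triangleq\phi\big(g_z(x_k)-\gamma\big)-\gamma,\tag{4}$$
which *stops* at the first $k$ with $x_k\le0$.

**Proposition 4.** The pair $\langle T+\gamma,z\rangle$ is admissible for some pattern of at most $N$ undelayed observations if and only if (4) stops within $N$ steps. In that case the times $o_{k+1}=T+\gamma-g_z(x_k)$ can be used.

*Proof:* Let $\theta=T+\gamma$. Given times $0=o_0<\dots<o_n$, put $y_k=X(o_k)-\theta$. Condition (3) says exactly that $y_n\le0$ and that $o_{k+1}\le\theta-g_z(y_k)$ whenever $y_k>0$. The latter gives $y_{k+1}\ge\Phi(y_k)$. Since $\Phi$ is non-decreasing, $y_k\ge x_k$ until (4) stops, so it stops within $n$ steps.

Conversely, the sequence $x_k$ is non-increasing, and it is strictly decreasing if it stops. The stated times are then positive and increasing, and they satisfy (3). ∎

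**Theorem 2.**

(i) For every nominal trajectory and every $N\ge1$,
$$VT\le C_\infty\le C_N\le\min\Big\{VT+\frac{V^2}{2c},\;C_\infty+\frac{V^2}{\kappa N}\Big\}.$$

(ii) Suppose that the agents have equal acceleration limits. Suppose also that $\xi$ accelerates maximally from rest on $[T-w/a,T]$, where $\beta V<w<V$. Then $C_N-C_\infty=\Theta(1/N)$.

*Proof:* See Appendix E. ∎

### C. Constant Nominal Velocity

In the rest of this section, $\xi$ has constant velocity $w>0$. Let $\tau\triangleq w/b_1$ be the stopping time of $s_1$, and define
$$\lambda\triangleq\frac{\kappa\tau}{2},\qquad z_0\triangleq\min\{V,\lambda\},\qquad \rho\triangleq\frac{z_0}{c\tau}=\min\Big\{\frac{Vb_1}{cw},\frac{1+\beta}{2}\Big\}<1.$$

**Theorem 3.** For constant nominal velocity, the following hold.

(i) $C_\infty=VT+H(\lambda)$, where
$$H(\lambda)\triangleq\begin{cases}0,&\lambda\ge V;\\ (V-\lambda)^2/(2a),&\beta V\le\lambda\le V;\\ V^2/(2c)-V\lambda/\kappa,&\lambda\le\beta V.\end{cases}$$

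(ii) $C_N-C_\infty\le(V^2/\kappa)\rho^{N-1}$ for all $N\ge1$.

(iii) The loss $C_N-C_\infty$ is $\Theta(\rho^N)$ if $\lambda>\beta V$, and $\Theta(\rho^{2N})$ if $\lambda=\beta V$. If $\lambda<\beta V$, it is zero as soon as $\lambda\rho^{N-1}\le\beta V-\lambda$.

*Proof:* See Appendix F. ∎

Thus distrust is free under continuous observation exactly when
$$\frac{w}{b_1}\ge\frac{2V}{a+b+\sqrt{b(a+b)}}.$$

The same threshold governs periodic sampling. For a period $\delta>0$, let $E(\delta,\ell)$ be the supremum of $C(\mathcal O,\ell)-C_\infty$ over the patterns $\mathcal O=\{0,t_0,t_0+\delta,t_0+2\delta,\dots\}$ with $0\le t_0<\delta$.

**Theorem 4.** For constant nominal velocity, as $\Delta\triangleq\delta+\ell\to0$,
$$E(\delta,\ell)=\begin{cases}(1+o(1))\,\dfrac{c\rho}{2(1-\rho)}\,\Delta^2,&\text{if }\lambda>V;\\[2mm] \Theta(\Delta),&\text{if }\lambda<V.\end{cases}$$

*Proof:* See Appendix G. ∎

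### D. Removing the Nominal Trajectory

A launch policy abandons its plan after the slightest deviation. Above the threshold this is unnecessary. In the next theorem, $w$ is the initial velocity of $s_1$, and $T$, $\lambda$, $\rho$ are computed as if that velocity were kept.

**Theorem 5.** Let $\lambda>V$ and $\rho<\hat\rho<1$. There exist $\eta,K>0$ with the following property. For each $N\ge1$, some safe policy with at most $N$ undelayed observations has cost at most
$$V\,t_{1,\mathrm{out}}+K\hat\rho^{\,N}$$
on every trajectory of $s_1$ with $|\dot v_1|\le\eta$. No such statement holds for $0<\hat\rho<\rho$.

*Proof:* See Appendix H. ∎

This policy does not know the trajectory in advance. It also remains safe when $|\dot v_1|$ exceeds $\eta$.

## V. Discussions

### A. Intuitions

Shortly before its exit, a cruising agent with $h$ time units to go can cause a delay of about $b_1h^2/(2w)$. A launching agent with $h$ time units to go can postpone its entry by about $(a+b)h^2/(2z)$. The factor is $a+b$ because it can withdraw its planned acceleration as well as brake.

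One sample therefore protects $s_0$ until $h^2$ has shrunk by the factor $zb_1/(cw)$, which explains $\rho$. If $s_1$ is itself launching, with the same limits and velocity, the factor is one. This is the slow case in Theorem 2(ii).

### B. Scope

All our policies also avoid conflicts in the model without priority. The lower bounds, however, concern only policies that always yield. If Assumption 1(b) or (c) fails, the formula in Theorem 1 is still a lower bound, but we do not claim that it is attained. We do not determine the largest $\eta$ in Theorem 5.

**Remark 1.** When $\lambda>V$, the policies constructed for Theorems 3–5 use only launches with $z=V$. By (2), those results then hold with Assumption 1(c) weakened to $T+V/(\beta\kappa)\ge T_{\mathrm s}$.

## VI. Numerical Results

We evaluate the formulas for the parameters of [1, Sec. VI-C], giving priority to $s_1$. These are $V=20$, $a=3$, $b=b_1=4$, $L_1=5$, $p_0(0)=-200$, $p_1(0)=-160$ and $v_0(0)=w=15$. Then $T=11$, $\lambda\approx23.05$ and $\rho=16/21$. Remark 1 applies, since $T+V/(\beta\kappa)\approx13.15$ and $T_{\mathrm s}\approx12.71$.

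Hence $C_\infty$ equals the clairvoyant cost $220$. With $z=20$ and $\gamma=0.05$, recursion (4) stops after five steps:

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $o_k$ | 9.423 | 9.739 | 10.035 | 10.332 | 10.709 |
| $x_k$ | 0.628 | 0.293 | 0.122 | 0.023 | −0.038 |

Five observations therefore achieve cost $221$. For comparison, an agent that approaches at constant velocity $V$ loses the ability to stop $V/(2b)$ time units before entry. This cannot safely happen before $T-\tau/2$, so it pays at least $232.5$ even with continuous observation.

The optimal loss under periodic sampling is asymptotic to $11.2(\delta+\ell)^2$. This is consistent with the insensitivity to short periods seen in [1], although the policy simulated there is different.

## VII. Conclusion

For an agent that yields with enough room and time, we determined the optimal safe cost under every pattern of exact observations. Coming within $\varepsilon$ of continuous observation always takes $O(1/\varepsilon)$ undelayed samples, and an accelerating nominal trajectory can require that many. For constant nominal velocity, the number is $\Theta(\log(1/\varepsilon))$ or bounded, depending on the stopping time of the other agent.

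## Appendix

### A. Lemmas

**Lemma 1.** Let $\bar z\in[\beta V,V]$ and $m\triangleq\bar z+\kappa\gamma-z$. Then $e\triangleq J(T+\gamma,z)-J(T,\bar z)$ satisfies
$$ae=\kappa(\bar z-\beta V)\gamma+(V-\bar z)m+\tfrac12(z-\bar z)^2.\tag{5}$$

*Proof:* Expanding gives $ae=aV\gamma-(V-\bar z)(z-\bar z)+\frac12(z-\bar z)^2$. Substitute $a=\kappa(1-\beta)$ in the first term and $z-\bar z=\kappa\gamma-m$ in the second. ∎

For constant nominal velocity, the delay $d=\phi(h)$ solves $(h+d)^2=2\tau d$. Therefore
$$\phi(h)=\frac{2h^2}{(\sqrt\tau+\sqrt{\tau-2h})^2}=\frac{h^2}{2\tau}+O(h^3),\qquad 0\le h\le\tau/2,\tag{6}$$
and $\phi(h)=\infty$ for $h>\tau/2$. On $[0,\tau/2]$ we have $\phi(h)\le h$, and the inverse of $\phi$ is $\psi(d)\triangleq\sqrt{2\tau d}-d$. We set $\psi(d)=\tau/2$ for $d\ge\tau/2$. Differentiation shows that $\phi$ is 1-Lipschitz on $(-\infty,3\tau/8]$.

**Lemma 2.** For constant nominal velocity, $g_{z_0}(x)\le\psi(\rho x)$ for all $x\ge0$. Consequently, $\phi(g_{z_0}(x))\le\rho x$.

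*Proof:* If $\rho x\ge\tau/2$, use $g_{z_0}\le z_0/\kappa\le\tau/2$. Otherwise let $0\le y\le x$ and
$$A\triangleq\sqrt{2z_0y/c}=\sqrt{2\tau\rho y}\ge2\rho y.$$
The concave function $r\mapsto(1-r)(1+3r)$ is at least $1-\beta^2=a/c$ at both ends of $[0,(1+\beta)/2]$, and hence at $\rho$. Thus
$$\big(A+(1-\rho)y\big)^2\ge A^2+(1-\rho)(1+3\rho)y^2\ge(2z_0y+ay^2)/c.$$
The expression in (1) is therefore at most $A-\rho y=\psi(\rho y)\le\psi(\rho x)$. ∎

### B. Proof of Proposition 2 in Section III-A

Consider the braking parabola
$$Q(t,r)\triangleq p_0(t)+v_0(t)(r-t)-\tfrac b2(r-t)^2,\qquad r\ge t.$$
If $s_0$ brakes from $t$, its position at time $r$ is $\max_{t\le r'\le r}Q(t,r')$. For $r\le\theta$ we have $Q(t,r)\le p_0(r)\le0$. Hence $I^\sigma(t)\ge\theta+x$ if and only if $Q(t,\theta+y)\le0$ for all finite $y\in[0,x]$.

Almost everywhere, $\partial_tQ=(\dot v_0+b)(r-t)\le c(r-t)$. Integrating from $t$ to $\theta$ and using $Q(\theta,\theta+y)=zy-by^2/2$ gives
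$$Q(t,\theta+y)\ge zy+\tfrac a2y^2-\tfrac c2(\theta-t+y)^2.\tag{7}$$
The right side is non-positive for all such $y$ exactly when $\theta-t\ge g_z(x)$. This proves the first claim.

For a launch, (7) is an equality when $\theta-t\le z/\kappa$, which proves the converse for these $t$. In particular $I^\sigma(\theta-z/\kappa)=\infty$, and monotonicity covers all earlier $t$. ∎

### C. Proof of Proposition 3 in Section III-B

The quantity $D(t)\triangleq Vt-p_0(t)+(V-v_0(t))^2/(2a)$ starts at $J_0$. It is constant during maximal acceleration and during motion at velocity $V$.

Let $s_0$ accelerate to $V$, cruise, and make one *dip*: it brakes to a velocity $v_{\min}$ and accelerates maximally back to $V$. The dip raises $D$ by $(V-v_{\min})^2/(2a\beta^2)$. Waiting at $v_{\min}=0$ gives any larger increase.

By expansion, (2) is equivalent to
$$J(\theta,z)-J_0\ge\frac{(V-\beta z)^2}{2a\beta^2}.$$
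So some dip with $v_{\min}\le\beta z$ raises $D$ exactly to $J(\theta,z)$. Its length is at most $V^2/(2a)+V^2/(2b)$. By Assumption 1(b), it can be placed so as to end at position $(V^2-z^2)/(2a)\ge0$.

The accelerating part then passes the origin with velocity $z$, and the value of $D$ shows that this happens at time $\theta$. By then it has lasted at least $(z-\beta z)/a=z/\kappa$. The last claim follows from Assumption 1(c). ∎

### D. Proof of Theorem 1 in Section IV-A

*Lower bound.* Suppose that a safe policy produces $\sigma$ on $\xi$, with finite entry time $\theta\ge T$ and entry velocity $z$. Fix $t$, and let $s_1$ follow $\xi$ until $o(t)$ and then brake. The samples delivered by time $t$ are unchanged. Hence $s_0$ follows $\sigma$ until $t$ and enters no later than $I^\sigma(t)$. Safety gives
$$I^\sigma(t)\ge Y(t)\qquad\text{for all }t\ge0.\tag{8}$$
Since $I^\sigma(t)=\theta$ for $t>\theta$, the inequality $Y(t)>\theta$ forces $t\le\theta$. Proposition 2 now gives (3).

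If $z<\beta V$, increase $z$ to $\beta V$ while keeping $\theta-z/\kappa$ fixed. Proposition 1(ii) shows that (3) is preserved. Along this segment, $dJ/dz=(z-\beta V)/a\le0$. We obtain an admissible pair with no larger cost.

*Upper bound.* For each $t$, condition (3) defines a closed set of pairs. The minimum is therefore attained whenever an admissible pair exists. Proposition 3 provides a corresponding launch $\sigma$, which satisfies (8) by Proposition 2.

Consider any trajectory of $s_1$. Let $t^*$ be the infimum of the delivery times of samples that disagree with $\xi$. For $t<t^*$, and also for $t=0$, we have
$$t_{1,\mathrm{out}}\le Y(t)\le I^\sigma(t).$$
If $t^*=\infty$, taking $t>\theta$ proves safety. Otherwise, the position at any fixed time depends continuously on the time at which braking starts. The inequality therefore extends to $I^\sigma(t^*)\ge t_{1,\mathrm{out}}$, so braking at $t^*$ is safe. ∎

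### E. Proof of Theorem 2 in Section IV-B

(i) The first two inequalities follow from Theorem 1 and $Y\ge X$. With one observation at $T$, the pair $\langle T+\beta V/\kappa,\beta V\rangle$ is admissible and costs $VT+V^2/(2c)$.

Next, let $\langle\theta,z\rangle$ be optimal under continuous observation. Put $\varepsilon=z/(\kappa N)$ and observe at $o_k=\theta-(N-k)\varepsilon$ for $1\le k\le N$. These times are positive, since (3) at $t=0$ gives $\theta\ge z/\kappa$. We check (3) for $\langle\theta+\varepsilon,z\rangle$.

- For $t<o_1$, we have $t+z/\kappa\le\theta+\varepsilon$.
- For $o_k\le t<o_{k+1}$ with $X(o_k)>\theta+\varepsilon$, the left side of (3) is at most $o_k+\varepsilon+g_z(X(o_k)-\theta)\le\theta+\varepsilon$.
- For $t\ge o_N=\theta$, we have $Y(t)=X(\theta)\le\theta$, by the original condition at time $\theta$.

The additional cost is $V\varepsilon\le V^2/(\kappa N)$.

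(ii) The equality case of (7) applies to $p_1-L_1$. It shows that $\phi=\infty$ on $(w/\kappa,\infty)$, and that $\phi(g_w(x))=x$ for $0\le x\le\bar x\triangleq w/(\beta\kappa)$. Thus $\langle T,w\rangle$ is admissible under continuous observation. Letting $t\uparrow T-w/\kappa$ in (3) shows that every admissible pair $\langle T+\gamma,z\rangle$ has $z\le w+\kappa\gamma$.

Apply Lemma 1 with $\bar z=w$. All terms in (5) are non-negative, so $C_\infty=J(T,w)$. Moreover, $\gamma=O(e)$ and $(w-z)_+\le m=O(e)$. Proposition 1(ii) gives $g_z-\gamma\ge g_w-O(e)$.

By Proposition 1(i), $\phi$ is Lipschitz on $(-\infty,g_w(\bar x/2)]$. Hence $\Phi(x)\ge x-Ke$ for $0<x\le\bar x/2$. By monotonicity, (4) can stop within $N$ steps only if $NKe\ge\bar x/2$. Together with (i), this proves the claim. ∎

### F. Proof of Theorem 3 in Section IV-C

*Step 1: a necessary condition.* We have $Y(t)=\infty$ for $t<T-\tau/2$. By (3) and $z\le V$, every admissible pair $\langle T+\gamma,z\rangle$ satisfies
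$$\gamma\ge0,\qquad z\le z_0+\kappa\gamma.\tag{9}$$
Minimize $V\gamma+(V-z)^2/(2a)$ subject to (9). If $\lambda\ge\beta V$, Lemma 1 gives the minimizer $\gamma=0$, $z=z_0$. Otherwise the objective is at least $V(z-\lambda)/\kappa+(V-z)^2/(2a)$, and the minimizer is $z=\beta V$, $\gamma=(\beta V-\lambda)/\kappa$. In both cases the minimum is $H(\lambda)$.

*Step 2: sufficiency.* Suppose that (9) holds, $z\in[\beta V,V]$, and
$$\gamma\ge\gamma_N\triangleq(z_0/\kappa)\rho^{N-1}.$$
Proposition 1(ii) gives $g_z-\gamma\le g_{z_0}$. Hence $x_1\le z_0/\kappa-\gamma$, and Lemma 2 gives $x_{k+1}\le\rho x_k-\gamma$. It follows that $x_k\le\gamma_k-\gamma$ until (4) stops, so it stops within $N$ steps.

In the minimizer of Step 1, replace $\gamma$ by $\max\{\gamma,\gamma_N\}$. This yields
$$VT+H(\lambda)\le C_\infty\le C_N\le VT+H(\lambda)+V\gamma_N.$$
Parts (i) and (ii) follow. The case $\lambda<\beta V$ of (iii) also follows, since its condition leaves $\gamma$ unchanged. If $\lambda=\beta V$, take $\gamma=\gamma_N$ and $z=z_0+\kappa\gamma_N$ for large $N$. By (5), the loss is $O(\rho^{2N})$.

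*Step 3: lower bounds for $\lambda\ge\beta V$.* It suffices to consider pairs that are admissible with $N$ observations and have excess $e=J-C_\infty\le V\gamma_N$. By (5) with $\bar z=z_0$, we have $z-z_0=O(\rho^{N/2})$. Thus $q\triangleq z/(c\tau)$ satisfies $q\to\rho$ and $q^N/\rho^N\to1$, uniformly over these pairs.

Proposition 1(iii), (6) and the Lipschitz property of $\phi$ give constants $K,\varepsilon_0>0$ such that
$$\Phi(x)\ge qx-Kx^{3/2}-2\gamma\qquad(0<x\le\varepsilon_0).$$
Fix $0<\varepsilon\le\varepsilon_0/2$ such that $K(2\varepsilon)^{3/2}\le\varepsilon(q-q^{3/2})$ for all $q$ near $\rho$. Let $N$ be large, and suppose that $2\gamma\le\varepsilon(1-q)q^N$. Define
$$u_k\triangleq\varepsilon\big(q^k+q^{3k/2}\big)-\frac{2\gamma}{1-q}.$$
For $0\le k\le N$ we have $0<u_k\le2\varepsilon q^k$, and
$$\Phi(u_k)-u_{k+1}\ge\big[\varepsilon(q-q^{3/2})-K(2\varepsilon)^{3/2}\big]q^{3k/2}\ge0.$$
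By induction, $x_k\ge u_k>0$ for all $k\le N$, which contradicts Proposition 4. Hence $\gamma$ is at least a constant multiple of $\rho^N$.

If $\lambda>\beta V$, then (5) gives $\gamma=O(e)$. If $\lambda=\beta V$, it gives $\kappa\gamma=m+z-z_0=O(\sqrt e)$. These are the two required lower bounds. ∎

### G. Proof of Theorem 4 in Section IV-C

For every phase $t_0$, we have $t-o(t)\le\Delta$.

*Case $\lambda<V$.* If $\langle\theta,z\rangle$ is admissible under continuous observation, then $\langle\theta+\Delta,z\rangle$ is admissible for the periodic pattern. Thus $E\le V\Delta$.

For the lower bound, choose a phase with a sample just before $T-\tau/2$. Then $Y$ stays infinite until a time arbitrarily close to $T-\tau/2+\Delta$. Step 1 of Appendix F gives $E\ge H(\lambda-\kappa\Delta)-H(\lambda)$. The claim follows because $H'(\lambda)<0$.

*Case $\lambda>V$, upper bound.* Take $z=V$. If $d=Y(t)-T>0$, then $t\le T-\psi(d)+\Delta$. So (3) holds for $\theta=T+\gamma$ provided that
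$$\psi(d)-g_V(d-\gamma)\ge\Delta\quad\text{for all }d\in(\gamma,\tau/2]\cup\{\infty\}.\tag{10}$$
Fix $d_0\in(0,\tau/2)$. For $d=\infty$, the left side is $\tau/2-V/\kappa>0$. For $d\in[d_0,\tau/2]$, Lemma 2 bounds it below by $\psi(d)-\psi(\rho d)$, which has a positive minimum. Both ranges satisfy (10) for small $\Delta$.

For $\gamma<d\le d_0$, put $d'=\rho(d-\gamma)$. The Cauchy–Schwarz inequality gives $\sqrt{d'}+\sqrt{(1-\rho)\gamma}\le\sqrt d$. By Lemma 2, the left side of (10) is at least
$$\psi(d)-\psi(d')=(\sqrt d-\sqrt{d'})(\sqrt{2\tau}-\sqrt d-\sqrt{d'})\ge\sqrt{(1-\rho)\gamma}\,\big(\sqrt{2\tau}-2\sqrt{d_0}\big).$$
Choose $\gamma$ to make the last expression equal to $\Delta$. Letting $\Delta\to0$ and then $d_0\to0$ gives
$$\limsup\frac{E}{\Delta^2}\le\frac{V}{2\tau(1-\rho)}=\frac{c\rho}{2(1-\rho)}.$$

*Case $\lambda>V$, lower bound.* Choose a phase with a sample at $T-h$, where $h=\Delta/(1-\rho)$. By the upper bound, its optimal pair has $\gamma=O(\Delta^2)$ and $z\to V$. The next sample is delivered at $T-\rho h$, so (3) gives
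$$g_z\big((\phi(h)-\gamma)_+\big)\le\rho h+\gamma.$$
By Proposition 1(iii), $\phi(h)-\gamma\le(\rho+o(1))h^2/(2\tau)$. By (6), $\gamma\ge(1-\rho-o(1))h^2/(2\tau)$. Multiplying by $V$ matches the upper bound. ∎

### H. Proof of Theorem 5 in Section IV-D

The last claim follows from Theorem 3, since the constant-velocity trajectory is allowed. We now construct the policy.

*Step 1: a reference sequence.* Choose $a'<a$ and $\tau'<\tau$, and let primes denote quantities computed from $a'$, $b$ and $\tau'$. Take them close enough to $a$ and $\tau$ that $\lambda'>V$ and $\rho'<\hat\rho$, and that Assumption 1(b) leaves room for a dip with acceleration $a'$.

Write $g'$ for the primed version of $g_V$, and define
$$h_1=V/\kappa',\qquad d_k=\phi'(h_k),\qquad h_{k+1}=g'(d_k).$$
Lemma 2 gives $0<d_{k+1}\le\rho'd_k$, so $h_k$ decreases strictly to zero. By Proposition 1(iii) and (6), $h_k^2=O(\rho'^k)$ and $h_{k+1}/h_k\to\sqrt{\rho'}$. These ratios therefore lie in a compact subset of $(0,1)$. Put $h_0=T$ and
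$$M\triangleq\frac4w\sup_{k\ge1}\Big(\frac{h_{k-1}}{h_k}\Big)^2.$$
Below, $\eta$ is sufficiently small, and all constants are independent of $k$, $N$ and $\eta$.

*Step 2: the policy.* Set $o_0=0$ and $T_0=T$. The $k$th sample is taken at $o_k=T_{k-1}-h_k$. From it, compute
$$w_k=v_1(o_k),\qquad r_k=\frac{L_1-p_1(o_k)}{w_k},\qquad T_k=o_k+r_k.$$
The sample *passes* if $w_k>0$ and
$$|w_k-w|\le\eta(T+1),\qquad|T_k-T_{k-1}|\le M\eta h_k^2.\tag{11}$$
In that case $r_k=(1+O(\eta))h_k$ and $o_{k+1}-o_k=r_k-h_{k+1}=\Theta(h_k)$. Define the parabolas
$$P_k(t)\triangleq V(t-T_k)+\tfrac{a'}2(t-T_k)^2.$$

Until $o_1$, the agent follows the construction of Appendix C for $\langle T,V\rangle$, with acceleration $a'$ in the dip. This is possible because $\beta'\kappa'\le\beta\kappa$. At $o_1$ it has the position and velocity of $P_0$.

If sample $k$ fails, the agent brakes. If it passes, the agent follows $P_k+R_k$ on $[o_k,o_{k+1}]$. Here $R_k$ is the cubic whose value and derivative equal those of $P_{k-1}-P_k$ at $o_k$ and vanish at $o_{k+1}$. After $N$ passing samples, the agent brakes at $o_{N+1}$ without sampling again.

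By (11), the boundary data of $R_k$ are $O(\eta h_k^2)$. Hence $\dot R_k=O(\eta h_k)$ and $\ddot R_k=O(\eta)$. On this interval,
$$V-a'r_k\le\dot P_k\le V-a'h_{k+1}.$$
Since $V-a'h_1=\beta'V>0$ and $0<a'<a$, the velocity and acceleration limits hold for small $\eta$.

*Step 3: safety.* By Proposition 2 with $a'$ in place of $a$, braking at $o_1$ keeps $s_0$ out forever. If samples $1,\dots,k$ pass, braking at $o_{k+1}$ postpones entry until $T_k+d_k$.

Given sample $k$, the latest exit time of $s_1$ is $T_k$ plus the value of (6) at $h=r_k$, with stopping time $w_k/b_1$. As $\eta\to0$, we have $r_k/h_k\to1$ and $w_k/b_1\to\tau>\tau'$, uniformly in $k$. For small $\eta$ this gives $w_k/b_1-2r_k\ge\tau'-2h_k>0$, and $\sqrt{w_k/b_1}$ exceeds $\sqrt{\tau'}$ by a fixed amount.

The denominator in (6) thus exceeds that of $\phi'(h_k)$ by a fixed factor greater than one, while the ratio of the numerators tends to one. Hence $t_{1,\mathrm{out}}\le T_k+d_k$, and every braking action of the policy is safe.

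*Step 4: cost.* Suppose that $|\dot v_1|\le\eta$. We show by induction that all samples pass, continuing the recursion beyond $N$ for the analysis.

If the earlier samples pass, then $o_k\le T+M\eta\sum_{j\ge1}h_j^2\le T+1$. This gives the first inequality in (11), and $w_k\ge w/2$ for small $\eta$.

The function $p_1(t)+v_1(t)(T_{k-1}-t)$ equals $L_1$ at $o_{k-1}$ and $L_1-w_k(T_k-T_{k-1})$ at $o_k$. Between these times its derivative is at most $\eta(T_{k-1}-t)$ in absolute value. With $r_0=T$ and $r_{k-1}\le2h_{k-1}$, we obtain
$$|T_k-T_{k-1}|\le\frac{\eta\,r_{k-1}^2}{2w_k}\le M\eta h_k^2,$$
which completes the induction.

The distances $L_1-p_1(o_k)=w_kr_k$ are positive and tend to zero. Therefore $T_k\to t_{1,\mathrm{out}}$, and summing (11) gives $|T_N-t_{1,\mathrm{out}}|=O(\rho'^N)$.

Finally, $d_N\le h_1<V/(\beta'\kappa')$, so $g'$ is strictly increasing near $d_N$. By Proposition 2, the final braking action makes $s_0$ enter exactly at $T_N+d_N$. Its entry velocity is $V-a'h_{N+1}-b(h_{N+1}+d_N)$. The cost is thus $Vt_{1,\mathrm{out}}+O(\rho'^N)$, and $\rho'<\hat\rho$. ∎
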